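# Resource-Constrained Project Scheduling with Time Windows: A Local Feasibility Criterion and a Bound on Dynamic Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study resource-constrained project scheduling with minimal and maximal time lags, integral data, and constant resource availabilities. Although feasibility is NP-hard, we show that it follows from a local condition on the widths of the time windows. Suppose that processing times are at most $p$, that any $m$ jobs may run in parallel, and that any $u\ge 2$ jobs include two whose time window has width at least $C(p/m)\,u\log^9u-p$, where $C$ is an absolute constant. Then a feasible schedule exists and can be found in expected polynomial time. The condition involves neither the size of the project nor the positions of the windows. Among conditions on the widths, $p$ and $m$, it is best possible up to the polylogarithmic factor, whose exponent cannot be lowered below 1. We also show that every feasible instance has a schedule of minimal makespan which delays no job beyond its earliest start by more than $\sum(p_i+p_j-1)$, summed over the pairs of jobs that share a resource. This bound is attained for unit processing times. It limits the depth of branching by dynamic release dates independently of the time lags.

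## 1 Introduction

In many production processes a job has to follow another one neither too early nor too late. Such requirements are expressed by minimal and maximal time lags, which confine the start of each job to a *time window* relative to every other job. In addition, the jobs compete for renewable resources, and the makespan is to be minimized. This is the problem $PS|temp|C_{\max}$.

Maximal time lags change the nature of the problem. With ordinary precedence constraints a feasible schedule is easily found, and on $m$ machines its makespan exceeds the critical path length by at most the total work divided by $m$ (Graham 1966). With time windows, deciding feasibility is strongly NP-hard (Bartusch, Möhring, and Radermacher 1988). Research has therefore concentrated on enumeration; see De Reyck and Herroelen (1998), Schwindt (1998), and Schutt, Feydy, Stuckey, and Wallace (2013).

Our starting point is the branching scheme of Fest, Möhring, Stork, and Uetz (1999), which resolves a resource conflict by raising release dates. The time lags pass each delay on to other jobs, so a conflict that has been resolved may come back. Termination is guaranteed only by a time horizon which grows with the time lags. This raises two questions. Under which conditions can all conflicts be resolved? And if they can, how far must the release dates be raised?

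Our main result concerns the first question. Let $p$ be the largest processing time, assume that any $m$ jobs may run in parallel, and let $w(U)$ be the width of the widest window within a set $U$ of jobs. If the windows are badly positioned, all of $U$ has to be processed in an interval of length $w(U)+p$. A guarantee in terms of these data must therefore require $w(U)+p\ge (p/m)|U|$. We prove that this requirement becomes sufficient when it is strengthened by a factor $O(\log^9|U|)$ (Theorem 3). The schedule is found in expected polynomial time, violates no constraint, and obeys a makespan bound of Graham's type. The factor depends on $|U|$ alone, so arbitrarily large projects may contain windows of width $O(p)$. A factor of order $\log|U|$ is necessary, and with any constant factor feasibility remains NP-hard (Theorem 4).

The answer to the second question holds for all feasible instances. Although a conflict may have to be resolved many times, each pair $i,j$ of competing jobs contributes at most $p_i+p_j-1$ to the necessary delay (Theorem 1). On a single machine this is exact for unit processing times, and tight within a factor of two for every vector of processing times (Theorem 2).

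The two results are scheduling counterparts of the flatness and proximity theorems of integer programming (Lenstra 1983; Cook, Gerards, Schrijver, and Tardos 1986). The closest earlier result we know is the theorem of Feige (2000) that the bandwidth of a graph exceeds its local density by at most a polylogarithmic factor. In our terms, it treats unit jobs on one machine with windows that are symmetric about zero, and its factor depends on the total number of jobs. The distance from the earliest start schedule has been used as a parameter, for precedence constraints, by van Bevern et al. (2016). We are not aware of an earlier bound on this distance that is independent of maximal time lags.

Our proofs use several known techniques. Theorem 1 rests on the degree argument of Alon and Füredi (1993). For Theorem 3 we first make the windows symmetric. To this end we average over orderings obtained by region growing (Leighton and Rao 1999; Seymour 1995; Even, Naor, Rao, and Schieber 2000). We then apply random delays on finer and finer time scales, following the use of the Lovász Local Lemma by Leighton, Maggs, and Rao (1994); see also Krauthgamer and Lee (2007) for metrics of bounded growth. The delays are correlated by means of random shifts as in Linial and Saks (1993) and Miller, Peng, and Xu (2013).

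The paper is organized as follows. Section 2 fixes the notation. Section 3 bounds the release dates. Section 4 presents the feasibility criterion, its algorithm, and its limits, and Section 5 contains final remarks.

## 2 Model and Notation

Let $J=\{1,\dots,n\}$, $n\ge2$, be the set of jobs, with integral processing times $p_j\ge1$, and let $p=\max_j p_j$. The set $V=J\cup\{0,n+1\}$ also contains dummy jobs for the start and the end of the project. A *schedule* is an integral vector $S$ of start times with $S_0=0$, and $S_{n+1}$ is its makespan. It is *time-feasible* if $S_j\ge S_i+d_{ij}$ for all $i,j\in V$, where $d_{ij}\in\mathbb Z\cup\{-\infty\}$. We assume that the time lags contain no cycle of positive length and that $D=(d_{ij})$ is their transitive closure, with $d_{jj}=0$, and with $d_{0j}\ge0$ and $d_{j,n+1}\ge p_j$ for $j\in J$. The *earliest start schedule* is given by $ES_j=d_{0j}$.

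Job $j$ occupies $r_{jk}\ge0$ units of resource $k$ during $[S_j,S_j+p_j)$, and $R_k$ units are available at all times. A set of jobs is *forbidden* if its total requirement exceeds some $R_k$. A time-feasible schedule is *feasible* if it never has a forbidden set in process. We say that $S$ *dominates* $S'$ if $S\le S'$ componentwise.

The *slack* from $i$ to $j$ is $s_{ij}=ES_j-ES_i-d_{ij}$. Slacks are non-negative, possibly infinite, and fulfill $s_{ik}\le s_{ij}+s_{jk}$. A schedule $S=ES+y$ is time-feasible if and only if

$$y_i-y_j\le s_{ij}\qquad\text{for all } i,j\in V. \tag{1}$$

The difference $S_j-S_i$ is confined to the window $[d_{ij},-d_{ji}]$, whose *width* is

$$w_{ij}=-d_{ij}-d_{ji}=s_{ij}+s_{ji}.$$

The width is infinite unless $i$ and $j$ belong to the same strong component of the digraph of time lags. For $U\subseteq J$ let $w(U)=\max_{i,j\in U}w_{ij}$. We write $\log$ for the binary logarithm and $z^+$ for $\max\{z,0\}$.

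## 3 Bounding the release dates

### 3.1 Distance from the earliest start schedule

Let $E$ be the set of pairs of jobs that require a common resource, and let

$$\Delta=\sum_{\{i,j\}\in E}(p_i+p_j-1)\ \le\ (n-1)\sum_{j\in J}p_j .$$

The term $p_i+p_j-1$ counts the values of $S_j-S_i$ for which the two jobs overlap.

**Theorem 1.** *Every feasible schedule is dominated by a feasible schedule $S$ with $S_j\le ES_j+\Delta$ for all $j\in V$. In particular, the minimal makespan of a feasible instance is at most $ES_{n+1}+\Delta$.*

*Proof.* It suffices to consider a point-wise minimal feasible schedule $S=ES+y$. Let $0=v_0<v_1<\dots<v_\ell$ be the distinct values of $y$, and put $g_l=v_l-v_{l-1}$. We have to show that $v_\ell\le\Delta$. For every integral vector $h$ with $0\le h\le g$ define

$$S^h_j=S_j-\sum_{l\ge1:\ v_l\le y_j}h_l ,\qquad j\in V.$$

Write $S^h=ES+y^h$. Then $y^h_0=0$, and $y^h_i-y^h_j$ lies between $0$ and $y_i-y_j$. Hence $S^h$ is time-feasible by (1).

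Let $E'$ consist of the pairs in $E$ that do not overlap in $S$, and consider the polynomial

$$f(h)=\prod_{\{i,j\}\in E',\ i<j}\ \ \prod_{t=1-p_j}^{p_i-1}\bigl(S^h_j-S^h_i-t\bigr).$$

Its degree is at most $\Delta$, and $f(h)\neq0$ if and only if no pair of $E'$ overlaps in $S^h$. In particular, $f(0)\ne0$.

We claim that $f(h)\ne0$ implies that $S^h$ is feasible. Consider the jobs that use some resource $k$ at some time in $S^h$. Any two of them form a pair in $E\setminus E'$, and so they overlap in $S$. Since pairwise intersecting intervals have a common point, these jobs are simultaneously in process in $S$. Thus they require at most $R_k$ units.

By the minimality of $S$, we obtain $f(h)=0$ for all $h\neq0$ with $0\le h\le g$. Consequently,

$$\sum_{0\le h\le g}f(h)\prod_{l=1}^{\ell}(-1)^{h_l}\binom{g_l}{h_l}=f(0)\ne0. \tag{2}$$

Now $\sum_{a=0}^{b}(-1)^a\binom ba a^e=0$ whenever $0\le e<b$. So a monomial of $f$ contributes to (2) only if its degree in each $h_l$ is at least $g_l$. It follows that $\Delta\ge\deg f\ge\sum_l g_l=v_\ell$. □

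### 3.2 Sharpness of the bound

**Theorem 2.** *For any processing times there is a feasible single-machine instance whose minimal makespan is at least $ES_{n+1}+\Delta/2$. For unit processing times it equals $ES_{n+1}+\Delta$, where $\Delta=\binom n2$.*

*Proof.* Let $p_1\ge\dots\ge p_n$, $P_l=p_1+\dots+p_l$, and $G=\sum_{l=2}^n(P_l-1)$. Impose $S_1\ge G$, $S_{n+1}\ge S_n+G+p_n$, and

$$1-p_{l+1}-P_{l-1}\ \le\ S_{l+1}-S_l\ \le\ p_l\qquad\text{for } l=1,\dots,n-1 .$$

Suppose that jobs $1,\dots,l$ are processed in this order without idle time. Then $S_1-p_{l+1}<S_{l+1}\le S_1+P_l$, and only the largest of these values avoids an overlap. By induction, a feasible schedule takes every difference $S_{l+1}-S_l$ at its upper bound. The minimal makespan is therefore $2G+P_n$.

The earliest start schedule takes every difference at its lower bound, which is smaller by $P_{l+1}-1$. This gives $ES_{n+1}=G+P_n$, so the gap is $G$. Finally, $G\ge\sum_{i<j}p_i\ge\Delta/2$, and $G=\binom n2$ for unit processing times. □

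### 3.3 Consequences for the branching scheme

In the scheme of Fest et al. (1999), every node of the enumeration tree is a time-feasible schedule, and the root is $ES$. A child starts no job earlier than its parent, and some job of $J$ strictly later. Their Lemma 1 states that if a node with a resource conflict dominates a feasible schedule, then so does one of its children.

**Corollary 1.** *Branching by dynamic release dates remains exact if all nodes with $S_j>ES_j+\Delta$ for some $j$ are discarded. The remaining tree has depth at most $n\Delta$, whatever the time lags.*

*Proof.* If the instance is feasible, the quoted lemma yields a path to a feasible node, all of whose nodes dominate the optimal schedule from Theorem 1. None of them is discarded. Along any path, $\sum_{j\in J}(S_j-ES_j)$ increases strictly and stays at most $n\Delta$. □

The same cutoff applies to the disjunctive precedence constraints $S_j\ge\min_{i\in\mathcal M}\{S_i+p_i\}$ of Schwindt (1998). Deciding such systems is in general equivalent to solving mean payoff games (Möhring, Skutella, and Stork 2004). Within branch-and-bound, however, one may raise violated start times until all constraints hold, $S_0$ would have to move, or the cutoff is exceeded. This takes $O(n\Delta)$ increases, which is polynomial in $n$ and $p$.

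## 4 The solution procedure for wide time windows

### 4.1 The feasibility criterion

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $m\geq1$ be an integer such that no set of at most $m$ jobs is forbidden, let $\Lambda(u)=C(p/m)\,u\log^9u$, and suppose that*

$$w(U)+p\ \ge\ \Lambda(|U|)\qquad\text{for all } U\subseteq J \text{ with } |U|\ge2. \tag{3}$$

*Then there is a feasible schedule of makespan at most $ES_{n+1}+\Lambda(n)$, and a randomized algorithm finds one in expected polynomial time.*

Up to a factor of two in $C$, condition (3) is easy to test. It holds if, for every job $j$ and every $u\ge2$, the $u$th smallest of the numbers $w_{jk}$, $k\in J$, is at least $\Lambda(u)-p$. Conversely, since $w$ fulfills the triangle inequality, (3) with $2C$ implies this property.

We measure time in units of $\tau=2p/m$ and aim at giving the jobs distinct integral positions. Choose a rational number $W$ between $\Lambda(n)/2$ and $\Lambda(n)$, and let $s'_{ij}=\min\{s_{ij},W\}$ for $i,j\in V$. On $J$ define

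$$\delta_{jj}=0,\qquad \delta_{ij}=(s'_{ij}+p)/\tau\quad\text{for } i\ne j. \tag{4}$$

Both $s'$ and $\delta$ fulfill the triangle inequality, and $\delta_{ij}\ge1/2$ for $i\neq j$. Every set $U$ of $u\ge2$ jobs contains distinct jobs $i,j$ with $s_{ij}\ge w(U)/2$. By (3) we then have $s'_{ij}+p\ge\Lambda(u)/2$, and so

$$\max_{i,j\in U}\delta_{ij}\ \ge\ \tfrac C4\,u\log^9u. \tag{5}$$

The difficulty is that $\delta$ is not symmetric: all the slack of a wide window may lie on one side. Sections 4.2 and 4.3 move to a point with enough slack on both sides, and Section 4.4 uses this slack to separate the jobs. The procedure is displayed in Algorithm 1.

**Algorithm 1:** Scheduling with wide time windows

```
Input  : distance matrix D and numbers p, m that fulfill (3)
Output : a feasible schedule S

compute δ according to (4);
compute a family of layouts of J;                           (Section 4.2)
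average them to obtain a vector ξ and a metric ω;           (Section 4.3)
x_j ← ES_j/τ + L·ξ_j for all j ∈ J;
for t = t_1 down to t_0 + 1 do                              (Section 4.4)
    draw correlated random delays of at most 2^t;
    while some test interval is overloaded do
        redraw the random variables on which it depends;
    add the delays to x;
round x to distinct integers;
propagate the release dates τ·x_j and return the result;    (Section 4.5)
```

### 4.2 Calculation of layouts

Let $\Psi(u)=\sum_{v=1}^u\lceil\log v\rceil^6$. Then $\Psi(1)=0$, $\Psi(2)=1$, and $\Psi(u)=\Theta(u\log^6u)$ for $u\ge2$. The *range* of a vector is the difference between its largest and smallest entries. A *layout* of $U\subseteq J$ is a vector $\pi\in\mathbb Z^U$ of range $\Psi(|U|)$ whose restriction to any non-empty $U'\subseteq U$ has range at least $\Psi(|U'|)$.

Layouts of disjoint sets of sizes $a$ and $b$ can be concatenated. Place one to the left of the other, leaving a gap of

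$$\gamma(a,b)=\Psi(a+b)-\Psi(a)-\Psi(b).$$

Since the increments of $\Psi$ are non-decreasing, $\gamma$ is non-decreasing in both arguments. A subset with $a'\ge1$ jobs on the left and $b'\ge1$ on the right thus has range at least $\Psi(a')+\gamma(a,b)+\Psi(b')\ge\Psi(a'+b')$. So the result is again a layout.

**Lemma 1.** *Assume (5), and let $\kappa=2^{16}/C$. Given rational costs $c_{ij}>0$ for the ordered pairs of distinct jobs, one can compute in polynomial time a layout $\pi$ of $J$ with*

$$\sum_{i\ne j}c_{ij}(\pi_i-\pi_j)^+\le\kappa\sum_{i\ne j}c_{ij}\delta_{ij}.$$

*Proof.* Give job $i$ the weight $\mu(i)=\sum_{j\ne i}(c_{ij}\delta_{ij}+c_{ji}\delta_{ji})$. We recursively split a set $U$ of $u\ge2$ jobs into a left and a right part and concatenate their layouts. The *cut* of a split is the sum of all $c_{ij}$ with $i$ in the right and $j$ in the left part. The pairs separated by the split contribute at most $\Psi(u)$ times the cut to the objective.

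To find a split, put $\nu(i)=\mu(i)/\mu(U)+1/u$, so that $\nu(U)=2$. Let $i_0,j_0$ attain the maximum in (5), and let $\varrho^*=\frac C{12}u\log^9u$. The balls

$$\{k\in U:\delta_{i_0k}\le\varrho^*\}\qquad\text{and}\qquad\{k\in U:\delta_{kj_0}\le\varrho^*\}$$

are disjoint, so one of them has $\nu$-weight at most 1. Assume that it is the first. We then take a ball $B_\varrho=\{k\in U:\delta_{i_0k}\le\varrho\}$ with $0\le\varrho\le\varrho^*$ as the right part. The other case is symmetric, with a ball around $j_0$ as the left part.

Divide $[0,\varrho^*]$ into $\ell=\lceil\log u\rceil$ intervals of equal length. Since $\nu(B_0)\ge1/u$ and $\nu(B_{\varrho^*})\le1$, one of them, say $[\varrho',\varrho'']$, fulfills $\nu(B_{\varrho''})\le2\nu(B_{\varrho'})$. By the triangle inequality, the radii for which $i\in B_\varrho$ and $j\notin B_\varrho$ form an interval of length at most $\delta_{ij}$. Hence the integral of the cut over $[\varrho',\varrho'']$ is at most $\mu(B_{\varrho''})\le2\mu(U)\nu(B_{\varrho'})$. So there is a ball $B$ with $0<\nu(B)\le1$ whose cut is at most $2\ell\mu(U)\nu(B)/\varrho^*$. It can be found by minimizing the ratio of the cut to $\nu(B)$ over the at most $2u$ candidates. As $\Psi(u)\le u\ell^6$ and $\ell\le2\log u$, the split contributes at most

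$$\frac{2^{12}}{C}\cdot\frac{\mu(U)\,\nu(B)}{\log^2u}. \tag{6}$$

To add up these contributions, let $\varphi(u)=1-1/\log(2u)$ and $\Phi(U)=\mu(U)\varphi(|U|)$. The function $\varphi$ is increasing and concave, $\varphi(1)=0$, and $u\varphi'(u)\ge1/(4\log^2u)$ for $u\ge2$. Put $\alpha=\mu(B)/\mu(U)$ and $\alpha'=|B|/u$. Since $\alpha+\alpha'=\nu(B)\le1$, we have $2\alpha\alpha'\le\nu(B)/2$. Concavity now yields

$$\Phi(U)-\Phi(B)-\Phi(U\setminus B)\ \ge\ u\varphi'(u)\,\mu(U)\bigl(\alpha(1-\alpha')+(1-\alpha)\alpha'\bigr)\ \ge\ \frac{\mu(U)\,\nu(B)}{8\log^2u}.$$

Over all splits, the left-hand sides add up to $\Phi(J)\le\mu(J)=2\sum c_{ij}\delta_{ij}$. Together with (6), this proves the claim. □

### 4.3 Making the slack symmetric

A single layout respects the slacks only on average over the pairs. We next combine several layouts so that every pair is respected.

**Lemma 2.** *Assume (5). One can compute in polynomial time a vector $\xi\in\mathbb Q^J$ and an integer-valued metric $\omega$ on $J$ such that*

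$$\xi_i-\xi_j+\omega_{ij}\le12\kappa\,\delta_{ij}\qquad\text{for all } i,j\in J, \tag{7}$$

$$|\{j:\omega_{ij}\le\varrho\}|\le c_1\,\varrho/\log^6\varrho\qquad\text{for all } i\in J,\ \varrho\ge2. \tag{8}$$

*Here $c_1$ is an absolute constant which does not depend on $C$.*

*Proof.* We use multiplicative weights (Arora, Hazan, and Kale 2012). Let $H=2\Psi(n)$. The *loss* of a pair $i\neq j$ in a layout is $g_{ij}=(\pi_i-\pi_j)^+/\delta_{ij}$, which lies in $[0,H]$. Start with weights $h_{ij}=1$. In each of $T=\lceil 2H\lceil\log n\rceil/\kappa\rceil$ rounds, apply Lemma 1 with $c_{ij}=h_{ij}/\delta_{ij}$, and multiply each $h_{ij}$ by $1+g_{ij}/H$.

The total weight grows by a factor of at most $1+\kappa/H$ per round. Moreover, $1+z\ge2^z$ on $[0,1]$. Hence the average loss $\bar g_{ij}$ of any pair fulfills $2^{T\bar g_{ij}/H}\le n^2e^{\kappa T/H}$, which gives $\bar g_{ij}\le2\kappa/\ln2\le3\kappa$.

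Let $\bar\pi$ be the average of the $T$ layouts, and let $\bar\omega_{ij}$ be the average of $|\pi_i-\pi_j|$. Put $\xi=2\bar\pi$ and $\omega_{ij}=\lceil\bar\omega_{ij}\rceil$. Then $\omega$ is a metric, and $\omega\le2\bar\omega$ because $\bar\omega_{ij}\ge1$ for $i\ne j$. From $z+|z|=2z^+$ we obtain, for $i\ne j$,

$$\xi_i-\xi_j+\omega_{ij}\le2(\bar\pi_i-\bar\pi_j+\bar\omega_{ij})=4\bar g_{ij}\delta_{ij}\le12\kappa\,\delta_{ij}.$$

For (8), suppose that the ball has $b$ elements. In each layout, fewer than $b/2$ jobs are at distance less than $\Psi(\lceil b/2\rceil)/2$ from $i$. Averaging over the ball and over the layouts gives $\varrho\ge\Psi(\lceil b/2\rceil)/4$. Thus $b\log^6b=O(\varrho)$, and (8) follows by distinguishing $b\le\sqrt\varrho$ from $b>\sqrt\varrho$. □

### 4.4 Separating the jobs by random delays

We need delays that are almost uniformly distributed, similar for jobs that are close in $\omega$, and independent for jobs that are far apart.

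**Lemma 3.** *Let $\omega$ be an integer-valued metric on $J$, let $0<q<1$, and let $\varrho$ be a positive integer. Suppose that all balls of radius $\varrho$ have at most $N$ elements, where $N(1-q)^\varrho\le q$. Then there are independent random variables $X_v$, $v\in J$, and functions $Z_j\in[0,1]$ of them such that*

*(a) $Z_j$ depends only on the $X_v$ with $\omega_{jv}\le\varrho$,*

*(b) $|Z_i-Z_j|\le4q\,\omega_{ij}$ holds for every outcome,*

*(c) $\Pr[Z_j\in I]\le|I|+2q$ for every interval $I$ of length $|I|$.*

*Proof.* Let the $G_v$ be independent with $\Pr[G_v=k]=q(1-q)^k$ for $k\ge0$, and let $X_v=\min\{G_v,\varrho\}$. Define

$$M_j=\max_{v\in J}\,(X_v-\omega_{jv})\qquad\text{and}\qquad Z_j=F_j(M_j),$$

where $F_j$ is the distribution function of $M_j$. The term $v=j$ is non-negative, and all terms with $\omega_{jv}>\varrho$ are negative. This proves (a).

We next show that $\Pr[M_j=k]\le2q$ for every integer $k$. Let $M'$ be the maximum of $G_v-\omega_{jv}$ over the ball of radius $\varrho$ around $j$. It differs from $M_j$ with probability at most $N(1-q)^\varrho\le q$. Order the ball, and condition on $v$ being its first element with $G_v\ge k+\omega_{jv}$. The event $M'=k$ requires such a $v$ with $G_v=k+\omega_{jv}$, and this equality has conditional probability at most $q$.

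The triangle inequality gives $|M_i-M_j|\le\omega_{ij}$ for every outcome, and hence $F_i(k)\le F_j(k+\omega_{ij})$. Therefore $Z_i\le F_j(M_j+2\omega_{ij})\le Z_j+4q\omega_{ij}$, which is (b). For (c), let $k\le k'$ be the extreme values of $M_j$ that $F_j$ maps into $I$, if there are any. Then $\Pr[Z_j\in I]=F_j(k')-F_j(k)+\Pr[M_j=k]\le|I|+2q$. □

For rational $q$, the numbers $F_j(k)=\prod_v\Pr[X_v\le k+\omega_{jv}]$ are rational. They can be computed, and the $X_v$ sampled, in expected time polynomial in $n$, $\varrho$, and the encoding lengths of $q$ and $\omega$.

We use two known facts on functions of independent random variables. The first is the inequality of Finner (1992): if each variable affects at most $N$ of the non-negative functions $f_j$, where $N\geq 1$, then $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^N)^{1/N}$. Let $Y=\sum_jY_j$ be a sum of indicators with this property, let $\lambda\ge\mathbb EY$, and let $0<\varepsilon\le1$. Taking $f_j=(1+\varepsilon)^{Y_j/N}$ and applying Markov's inequality gives

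$$\Pr[Y>(1+\varepsilon)\lambda]\le\Bigl(\frac{e^{\varepsilon}}{(1+\varepsilon)^{1+\varepsilon}}\Bigr)^{\lambda/N}\le e^{-\varepsilon^2\lambda/(3N)}; \tag{9}$$

compare Gavinsky, Lovett, Saks, and Srinivasan (2015).

The second is the algorithmic Local Lemma of Moser and Tardos (2010). Suppose that each of finitely many bad events has probability at most $\theta$ and shares variables with at most $d$ events, itself included, where $d\ge2$ and $e\theta d\le1$. Then repeatedly redrawing the variables of a bad event that occurs leads to an outcome in which none occurs. The expected number of such steps is at most the number of events.

**Lemma 4.** *There is an absolute constant $L$ with the following property. Given an integer-valued metric $\omega$ that fulfills (8) and any $a\in\mathbb Q^J$, one can compute in expected polynomial time pairwise distinct integers $x_j$ with*

$$|(x_i-a_i)-(x_j-a_j)|\le L\,\omega_{ij}\qquad\text{for all } i,j\in J.$$

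*Proof.* Let $K=\lceil144c_1\rceil$ and $\varepsilon_t=1/\lfloor t^{4/3}\rfloor$. Fix an integer constant $t_0\ge3$ such that

$$2^{t_0}\ge8K,\qquad K\varepsilon_{t_0}\le1,\qquad 3\sum_{t>t_0}\varepsilon_t\le\ln2.$$

Let $t_1=\max\{t_0,\lceil\log(2n)\rceil\}$. Define $\beta_{t_1}=1/2$ and $\beta_{t-1}=(1+\varepsilon_t)(1+2\varepsilon_t)\beta_t$. Then $1/2\le\beta_t\le1$ for $t_0\le t\le t_1$. Starting with $x=a$, we establish the following property for $t=t_1,\dots,t_0$ in turn:

$$\text{every interval } [z,z+2^t) \text{ contains the positions } x_j \text{ of at most } \beta_t2^t \text{ jobs.} \tag{10}$$

It holds for $t=t_1$, since $2^{t_1}/2\ge n$.

Assume (10) for some $t>t_0$, and put

$$\varepsilon=\varepsilon_t,\qquad q=K\varepsilon2^{-t},\qquad\varrho=\lceil2t/q\rceil,\qquad N=\frac{\varepsilon^22^t}{48t}.$$

Then $2^t\le\varrho\le3t/q$. By (8), balls of radius $\varrho$ have at most $2^t/(48\varepsilon t^5)$ elements. This is at most $N$, because $\varepsilon^3t^4\ge1$. Furthermore, $N(1-q)^\varrho\le Ne^{-2t}\le\varepsilon2^{-t}\le q$. Hence Lemma 3 applies, and we consider the new positions $x_j+2^tZ_j$.

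A *test interval* is a half-open interval of length $(1+\varepsilon)2^{t-1}$ that begins at a multiple of $\varepsilon2^{t-1}$. Every interval $[z,z+2^{t-1})$ lies in a test interval. Call job $j$ *relevant* for a test interval $I$ if $[x_j,x_j+2^t]$ meets $I$. By (10), at most $\beta_t2^{t+1}$ jobs are relevant for $I$. Each job is relevant for at most $5/\varepsilon$ test intervals.

Again by (10), all but finitely many points lie in at most $\beta_t2^t$ of the intervals $[x_j,x_j+2^t]$. By Lemma 3(c), the expected number of new positions in $I$ is thus at most

$$\sum_{j\text{ relevant}}\Bigl(\frac{|I\cap[x_j,x_j+2^t]|}{2^t}+2q\Bigr)\le\beta_t2^{t-1}(1+\varepsilon+8q)\le\beta_t2^{t-1}(1+2\varepsilon)=:\lambda .$$

Call $I$ *overloaded* if it receives more than $(1+\varepsilon)\lambda=\beta_{t-1}2^{t-1}$ jobs. Each variable $X_v$ affects at most $N$ jobs, and $\lambda\ge2^{t-2}$. By (9), $I$ is overloaded with probability at most $e^{-4t}$.

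This event depends on at most $2^{t+1}N$ variables, and each variable affects at most $5N/\varepsilon$ test intervals. So the event shares variables with at most $10\cdot2^tN^2/\varepsilon\le10\cdot8^t$ events. Since $e\cdot e^{-4t}\cdot10\cdot8^t\le1$, the Local Lemma yields an outcome without overloaded intervals. Only the at most $5n/\varepsilon$ test intervals with a relevant job have to be checked. The new positions fulfill (10) for $t-1$.

When $t=t_0$ is reached, each cell $[k2^{t_0},(k+1)2^{t_0})$ contains at most $2^{t_0}$ jobs. We move them to distinct integers of their cell. This changes a difference $x_i-x_j$ by at most $2^{t_0+1}\omega_{ij}$. By Lemma 3(b), the step for $t$ has changed it by at most $4K\varepsilon_t\omega_{ij}$. Summing up, we may take $L=K+2^{t_0+1}$. There are $O(\log n)$ steps, and $\varrho$ is polynomial in $n$ in each of them. □

### 4.5 Correctness of the procedure

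*Proof of Theorem 3.* The constant $L$ does not depend on $C$. We may therefore set $C=12\cdot2^{16}L$, so that $12\kappa L=1$. Take $\xi$ and $\omega$ from Lemma 2, and apply Lemma 4 with $a_j=ES_j/\tau+L\xi_j$. Let $y_j=\tau x_j-ES_j$ for $j\in J$. By Lemma 4, (7), and (4),

$$y_i-y_j\le\tau L(\xi_i-\xi_j+\omega_{ij})\le\tau\delta_{ij}\le s'_{ij}+p. \tag{11}$$

We remove the excess $p$ by propagating the $\tau x_j$ as release dates, as in the update step of Fest et al. (1999). For $k\in V$ put

$$\hat y_k=\max_{i\in J}\,(y_i-s'_{ik})\qquad\text{and}\qquad S_k=ES_k+\lfloor\hat y_k-\hat y_0\rfloor .$$

The triangle inequality gives $\hat y_k-\hat y_l\le s'_{kl}\le s_{kl}$ for all $k,l\in V$. Finite slacks are integral, so rounding preserves the bound $s_{kl}$, and $S$ is time-feasible by (1). Since $s'_{n+1,0}\le W$, its makespan is at most $ES_{n+1}+\Lambda(n)$.

By (11), we have $y_k\le\hat y_k\le y_k+p$ for all $k\in J$. The $x_j$ are distinct integers, so any $m+1$ jobs include two with $\tau x_j-\tau x_i\ge\tau m=2p$. For these, $ES_j+\hat y_j\ge ES_i+\hat y_i+p$, and hence $S_j\ge S_i+p$. Thus at most $m$ jobs are ever in process, and $S$ is feasible. □

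### 4.6 Limits of the criterion

We finally show that (3) can be weakened only in its polylogarithmic factor, and that some such factor is needed.

**Theorem 4.**

*(a) If $w(U)+p<(p/m)|U|$ for some $U\subseteq J$, then there is an infeasible instance on $m$ identical machines with processing times $p$ and the same widths $w_{ij}$, $i,j\in J$.*

*(b) For infinitely many $n$ there is an infeasible single-machine instance with $n$ unit jobs in which the window between any two jobs has width $\Omega(n\log n)$.*

*(c) For every constant $c$, feasibility is NP-hard for single-machine instances with unit jobs in which $w(U)\ge c|U|$ whenever $|U|\ge2$.*

*Proof.* In all three constructions the dummy jobs carry only the constraints $S_j\ge0$ and $S_{n+1}\ge S_j+p_j$, which do not affect the widths.

(a) Use the time lags $-s_{ij}$ for $i,j\in J$. The widths are unchanged, and $S_i-S_j\le s_{ij}\le w(U)$ for $i,j\in U$. So the work $p|U|$ has to be done in an interval of length $w(U)+p$, which is impossible on $m$ machines.

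(b) For infinitely many even $n$, Lubotzky, Phillips, and Sarnak (1988) construct 6-regular graphs on $n$ vertices with girth $\Omega(\log n)$ and second largest eigenvalue at most $2\sqrt5$. Every bisection of such a graph is crossed by at least $(6-2\sqrt5)n/4\ge3n/8$ edges. Orient the edges along an Euler tour. For each arc $(i,j)$ require $S_i\le S_j+b$, where $b=\lceil n/16\rceil-1$. A closed walk through two distinct jobs contains a cycle, so all widths are at least $b$ times the girth.

Suppose that there is a feasible schedule. Let $A$ consist of the first $n/2$ jobs, and let $t$ be the last start time in $A$. Half of the crossing arcs enter $A$, and all out-degrees are 3. So at least $n/16$ jobs outside $A$ have an arc into $A$. They start at distinct integers in $(t,t+b]$, which contradicts $b<n/16$.

(c) For every integer constant $c'$ it is NP-hard to distinguish graphs of bandwidth at most $b$ from graphs of bandwidth more than $c'b$, where $b$ is part of the input (Dubey, Feige, and Unger 2011). We may assume that every ball of radius $\varrho$ has at most $2b\varrho+1$ vertices, since otherwise the bandwidth exceeds $b$. Require $|S_i-S_j|\le c'b$ for each edge. The instance is feasible if and only if the bandwidth is at most $c'b$. A set $U$ of finite diameter $\varrho\ge1$ in the graph has $|U|\le3b\varrho$ and $w(U)=2c'b\varrho$. It remains to choose $c'\ge3c/2$. □

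## 5 Concluding Remarks

We have shown that a local condition on the widths of the time windows guarantees a feasible schedule, and that resource conflicts never force a delay of more than $\Delta$ in a feasible project. The second result can be used directly as a fathoming rule. The first is a structural statement: its constant is far too large for the usual benchmark instances, and we have performed no experiments.

The largest processing time in (3) cannot be replaced by the individual ones. Let $u\ge4$ be even and $H=u^2$. On one machine, take $u$ unit jobs with $jH\le S_j\le jH+H/2$, and one job of length $2H$ that must start in $[H,(u-2)H]$. This instance is infeasible, although $w(U)=\Omega(u)\cdot\sum_{j\in U}p_j$ whenever $|U|\ge2$.

Two questions remain open. We have located the best exponent of the logarithm in (3) only between 1 and 9. Moreover, the proof of Theorem 1 does not provide an efficient algorithm, and we do not know whether a given feasible schedule can be turned in polynomial time into one that meets the bound $\Delta$.
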